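# Bandit Networks with Restricted Access: The Exact Regret Exponent of the Minor Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers a bandit network in which only the *major* bandits observe rewards. It asks what a *minor* bandit can achieve when it is confined to a set of populations that misses the best one. The rewards come from an exponential family, and each of $M$ major bandits follows an arbitrary asymptotically efficient rule. The optimal regret of the minor bandit is shown to be $t^{1-M\gamma+o(1)}$ if $M\gamma<1$ and bounded if $M\gamma>1$. The constant $\gamma\in(0,1)$ is explicit and depends neither on the rules nor on the network. For one major bandit and Gaussian rewards the exponent is $2\Delta_b\Delta_c/(\Delta_b^2+\Delta_c^2)$, where $\Delta_b,\Delta_c$ are the gaps of the two best accessible populations. A relaying rule $\mathcal{RA}$ attains the optimal exponent, and for $M=1$ it sends a finite expected number of bits over all time. In contrast, for two standard efficient rules with Gaussian rewards, any minor bandit that sees only the major bandit's actions has regret $t/\mathrm{polylog}(t)$ or more for some parameters. Consensus messages with small gain also leave the regret nearly linear.**

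***Index Terms*—Networked Bandit Problems; Unobservable Rewards; Restricted Access; Regret Exponents; Change of Measure.**

## I. Introduction

### A. Background and Motivation

In the networked bandit problem of Kar, Poor and Cui [1], one major bandit observes its rewards and the remaining minor bandits do not. The major bandit follows the efficient rule of Lai and Robbins [2] as though it were alone, and its statistics spread through the network. The minor bandits then have regret $o(\log t)$, less than that of the major bandit.

This conclusion uses the fact that all bandits want the same population. Suppose instead that a minor bandit may sample only some of the populations, as when a radio can tune to only some of the channels. If the best population is out of its reach, it must rank populations that the major bandit only needs to discard. *How well does an efficient major bandit serve such a minor bandit?*

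We determine the optimal regret exponent. With one major bandit the regret is always polynomial, and the exponent is the same for every efficient rule. With $M$ independent major bandits the exponent decreases linearly in $M$ until the regret becomes bounded. The main difficulty is the upper bound. Efficiency constrains only expected sample sizes, whereas the minor bandit's regret comes from events of polynomially small probability. We control these events by applying Hölder's inequality to several alternative parameter vectors at once.

We also show that the choice of messages matters. The two sources of information used in [1] are the major bandit's sampling pattern and a consensus recursion. The first is nearly useless under restricted access, and so is the second in large networks.

The closest earlier work is that of Jung, Kannan and Lutz [3], who give sufficient conditions for a free rider to have bounded regret. Their free rider either shares the best population of the agent it watches or can explore for itself. Access constraints are studied in [4] and [5] for agents that observe their own rewards. Bubeck, Munos and Stoltz [6] show that logarithmic regret permits at best polynomially small errors in identifying the best population, without a sharp exponent.

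Fan and Glynn [7] bound the regret tail of every efficient rule from below by ratios of divergences, and match the bound in certain cases (see also [8]). Our lower bound uses a change of measure of the same kind. Guo et al. [9] estimate mean rewards from a learner's actions, and note that sample counts suffice to rank the populations. Theorem 4 shows that the error of any such ranking can vanish very slowly. To our knowledge, the optimal exponent under restricted access was not known for any efficient rule.

Section II formulates the problem and proves the lower bound. Section III gives the rule $\mathcal{RA}$ and states the main results. Section IV proves the optimality of $\mathcal{RA}$, and Section V concludes. The negative results are proved in the Appendix.

### B. Notation

Time $t$ is discrete. We write $\mathbb P_\mu$ and $\mathbb E_\mu$ for probability and expectation under the vector of means $\mu$. The relation $f(t)\le t^{\alpha+o(1)}$ means $\limsup_t \log f(t)/\log t\le\alpha$. The reverse inequality, equality, and powers of $\log t$ are read in the same way. The letter $C$ denotes a positive constant that does not depend on time and may change between occurrences.

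The communication graph on the $N$ bandits is undirected and connected. Its Laplacian is $L$, and $e_n$ is the $n$-th coordinate vector.

## II. Problem Formulation

### A. Setup

There are $k\ge3$ populations with unknown means $\mu=(\mu_1,\dots,\mu_k)$ in an open interval $\Theta$. Put $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$. Let $\mathcal D$ be the set of $\mu\in\Theta^k$ with a unique largest coordinate, and let $\mathcal D_0\subset\mathcal D$ consist of those with distinct coordinates.

At each stage every bandit samples one population, and the rewards are independent across stages and bandits. Neighbors then exchange one round of messages. We denote by $T^n_t(j)$ the number of samples that bandit $n$ has taken from population $j$ through stage $t$.

Bandits $1,\dots,M$ are major. Each chooses its actions from its own past actions and rewards, possibly with private randomization. Their histories are therefore independent. Let $T_t(j)=\sum_{n\le M}T_t^n(j)$, and let $\bar\mu_t(j)$ be the average of the corresponding rewards. If $T_t(j)=0$, we set $\bar\mu_t(j)$ to a fixed point of $\Theta$.

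The other bandits are minor and never observe their own rewards. Minor bandit $n$ may sample only from a set $S_n$ of at least two populations. Its regret is

$$R^n_t(\mu)=\sum_{j\in S_n}\Big(\max_{i\in S_n}\mu_i-\mu_j\Big)\,\mathbb E_\mu[T^n_t(j)].\tag{1}$$

Its rule is *consistent* if $R^n_t(\mu)=o(t)$ for all $\mu\in\mathcal D_0$. The setting of [1] has $M=1$ and $S_n=\{1,\dots,k\}$.

### B. Preliminary results

We make two assumptions.

**(E.1)**: The rewards belong to a nondegenerate one-parameter exponential family. The density with mean $x\in\Theta$ is $f(y,x)=\exp\big(\eta(x)y-\Lambda(\eta(x))\big)$ with respect to a fixed measure.

This covers the Gaussian (with known variance), Bernoulli and Poisson families. Let $I(x,x')$ be the Kullback–Leibler divergence of $f(\cdot,x)$ from $f(\cdot,x')$. We use the following standard facts. The divergence is continuous and increases strictly as $x'$ moves away from $x$. It is convex in $x$. The function $\ell(y;x,x')=\log\big(f(y,x)/f(y,x')\big)$ is affine in $y\in\mathbb R$, and

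$$\ell(z;x,x')=I(z,x')-I(z,x),\qquad z\in\Theta.\tag{2}$$

**(E.2)**: Every major bandit $n$ is asymptotically efficient. That is, for all $\mu\in\mathcal D$ and all $j$ with $\mu_j<\mu^*$,

$$\lim_{t\to\infty}\frac{\mathbb E_\mu[T_t^n(j)]}{\log t}=\frac1{I(\mu_j,\mu^*)}.\tag{3}$$

Different major bandits may use different rules.

Fix $\mu\in\mathcal D_0$. For $z\in\Theta$ with $z<\mu^*$, and for $\mu_j<\mu_i$, define

$$\rho_j(z)=\frac{I(z,\mu_j)}{I(z,\mu^*)},\qquad \gamma_{ij}=\inf_{\mu_j\le z<\mu_i}\big(\rho_i(z)+\rho_j(z)\big).\tag{4}$$

If $\mu_i=\mu^*$, then $\rho_i\equiv1$ and $\gamma_{ij}=1$. Otherwise $\rho_i+\rho_j$ is continuous and positive on $[\mu_j,\mu_i]$, and so

$$0<\gamma_{ij}\le \frac{I(\mu_j,\mu_i)}{I(\mu_j,\mu^*)}<1.\tag{5}$$

Now fix a minor bandit $n$. Let $b$ and $c$ be the best and second best populations in $S_n$, and set

$$\gamma=\gamma_{bc}=\inf_{\mu_c\le z<\mu_b}\frac{I(z,\mu_b)+I(z,\mu_c)}{I(z,\mu^*)}.\tag{6}$$

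**Lemma 1** Let (E.1)–(E.2) hold, $\mu\in\mathcal D_0$ and $\mu_b<\mu^*$. Every consistent rule for bandit $n$ satisfies

$$R_t^n(\mu)\ge t^{1-M\gamma-o(1)},\tag{7}$$

even if it has immediate access to all actions and rewards of the major bandits.

*Proof:* Let $\varepsilon>0$. By continuity there is $x\in\mathcal D_0$, equal to $\mu$ outside $\{b,c\}$, such that

$$x_b<x_c<\mu^*,\qquad \rho_b(x_b)+\rho_c(x_c)\le\gamma+\varepsilon .$$

The largest mean under $x$ is still $\mu^*$. Put $W_t=1-T^n_t(b)/t$. Since $b$ is not the best population of $S_n$ under $x$, consistency gives $\mathbb E_x[W_t]\to1$.

Regard the major bandits together as one sampling rule. The divergence inequality of [10] states that any $[0,1]$-valued function $W_t$ of its history and of independent randomization satisfies

$$\sum_j\mathbb E_x[T_t(j)]\,I(x_j,\mu_j)\ge \mathrm{kl}\big(\mathbb E_x[W_t],\mathbb E_\mu[W_t]\big).$$

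Here $\mathrm{kl}$ is the Bernoulli divergence, and $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. By (3) at $x$, the left side is at most $(M(\gamma+\varepsilon)+o(1))\log t$. Hence $\mathbb E_\mu[W_t]\ge t^{-M(\gamma+\varepsilon)-o(1)}$.

Finally, $R^n_t(\mu)\ge(\mu_b-\mu_c)\,t\,\mathbb E_\mu[W_t]$, and $\varepsilon$ is arbitrary. ∎

**Remark 2** By (5), one efficient major bandit always leaves polynomial regret to a minor bandit that cannot reach the best population. For Gaussian rewards, the substitution $u=1/(\mu^*-z)$ turns the ratio in (6) into $(1-\Delta_bu)^2+(1-\Delta_cu)^2$. Minimizing gives

$$\gamma=\frac{(\Delta_c-\Delta_b)^2}{\Delta_b^2+\Delta_c^2},\qquad 1-\gamma=\frac{2\Delta_b\Delta_c}{\Delta_b^2+\Delta_c^2}.\tag{8}$$

For example, $\mu=(3,2,1)$ and $S_n=\{2,3\}$ give $\gamma=1/5$.

In general the exponent cannot be found by treating the sample sizes in (3) as fixed. That calculation would replace $\gamma$ by

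$$\inf_z\left(\frac{I(z,\mu_b)}{I(\mu_b,\mu^*)}+\frac{I(z,\mu_c)}{I(\mu_c,\mu^*)}\right),$$

which happens to equal $\gamma$ in the Gaussian case. For Poisson rewards with $\mu^*=2$, $\mu_b=1$ and $\mu_c\downarrow0$, it tends to $1/(1-\log2)>3$ and so predicts bounded regret. The true $\gamma$ tends to $1/2$.

## III. An Allocation Rule with the Optimal Exponent

The following rule attains the bound of Lemma 1. It requires no knowledge of the major bandits' rules or of the reward family.

**$\mathcal{RA}$: A Relayed Allocation Rule:**

*Major bandits:* Each follows its own efficient rule. After stage $2^r$, for $r=0,1,\dots$, it issues a report of its $k$ sample counts and $k$ reward sums. Every bandit forwards each new report once to its neighbors.

*Minor bandits:* Bandit $n$ takes the largest $r$ for which it holds all $M$ reports. It samples the population $j\in S_n$ with the largest $\bar\mu_{2^r}(j)$, breaking ties by index. Until the first reports arrive, it samples arbitrarily in $S_n$.

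When $M=1$, the report contains only the ranking of the $k$ sample means, and it is issued only if this ranking has changed. The actions are unaffected. The device of reporting only changes is taken from [11].

**Theorem 3** Let (E.1)–(E.2) hold and let $\mathcal{RA}$ be in force. The following hold for every $\mu\in\mathcal D_0$ and every minor bandit $n$, with $\gamma$ as in (6).

(i) If $M\gamma<1$, then

$$\lim_{t\to\infty}\frac{\log R^n_t(\mu)}{\log t}=1-M\gamma,\tag{9}$$

and no consistent rule has a smaller exponent.

(ii) If $M\gamma=1$, then $R^n_t(\mu)\le t^{o(1)}$. If $M\gamma>1$, then $\sup_tR_t^n(\mu)<\infty$.

(iii) If $M=1$, the total number of bits ever sent in the network has finite expectation.

In the Gaussian example of Remark 2, the optimal regret is $t^{4/5+o(1)}$ with one major bandit. It is $t^{1/5+o(1)}$ with four and bounded with six.

We next examine the information used in [1]. Let $M=1$ and let the rewards be Gaussian with unit variance. Put

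$$\beta(s)=\sqrt{2\log s},\qquad U_s(j)=\bar\mu_s(j)+\beta(s)/\sqrt{T_s(j)}.$$

We consider two standard efficient rules. Both sample each population once and break ties by index. At stage $s+1>k$ they act as follows.

- *The Lai–Robbins rule* [2], which is the one used in [1]. Fix $0<\delta<1/k$. The *leader* is the population with the largest sample mean among those with $T_s(j)\ge\delta s$. It is the *turn* of the population $j\equiv s+1\pmod k$. That population is sampled if $U_s(j)$ is at least the leader's sample mean. Otherwise the leader is sampled.
- *The index rule* [12]. The population with the largest $U_s(j)$ is sampled.

Let $H=L+e_1e_1^T$ and let $a>0$ be a gain. When the major bandit draws its $i$-th reward $Y_{j,i}$ from population $j$, the consensus scheme of [1] updates the vector of local estimates by

$$\hat h_i(j)=\Big(\mathbf I_N-\frac aiH\Big)\hat h_{i-1}(j)+\frac ai\,e_1Y_{j,i},\tag{10}$$

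starting from a deterministic vector. Bandit $n$ holds the estimate $\hat\mu^n_t(j)=e_n^T\hat h_{T_t(j)}(j)$.

Let $\zeta$ be the smallest eigenvalue of $H$. Connectivity gives $\zeta>0$, and the Rayleigh quotient of the all-ones vector gives $\zeta\le1/N$.

**Theorem 4** Let $M=1$, let the rewards be Gaussian with unit variance, and let the major bandit use either of these two rules.

(i) Let $\mu,\mu'\in\mathcal D_0$ differ in one coordinate. Suppose that they have the same best population, which lies outside $S_n$, and different best populations within $S_n$. Every possibly randomized rule for bandit $n$ that observes only the major bandit's actions satisfies

$$R_t^n(\mu)+R^n_t(\mu')\ge \frac{t}{(\log t)^{k+o(1)}}.\tag{11}$$

(ii) Suppose that $a\zeta<1/2$, which holds on every graph with $N>2a$. Let bandit $n$ sample at stage $t+1$ the population $j\in S_n$ with the largest $\hat\mu^n_t(j)$. Then $R^n_t(\mu)=t^{1-o(1)}$ for every $\mu\in\mathcal D_0$ with $\mu_b<\mu^*$.

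The rule in (ii) is the minor bandits' rule from [1], restricted to $S_n$. We drop its requirement $T_t(j)\ge\delta t$, which typically no accessible population would meet. Theorem 4 is proved in the Appendix.

## IV. Proof of Theorem 3

We first bound the probability that several sample means deviate at once. Fix $\mu\in\mathcal D_0$ and a nonempty set $J$ of populations. Let $x\in\Theta^k$ agree with $\mu$ outside $J$, and suppose that $x_j<\mu^*$ and $x_j\ne\mu_j$ for $j\in J$. Define

$$O_t=\bigcap_{j\in J}\big\{(\bar\mu_t(j)-x_j)(x_j-\mu_j)\ge0\big\}.\tag{12}$$

On this event each sample mean indexed by $J$ lies at or beyond $x_j$, as seen from $\mu_j$.

For $\lambda\in\Theta$ with $\lambda>\mu^*$, let $x^{(j)}$ be $x$ with its $j$-th coordinate replaced by $\lambda$. Population $j$ is the unique best population under $x^{(j)}$.

**Lemma 5** Let (E.1) hold, and let the weights $w_j$, $j\in J$, satisfy

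$$0\le w_j\le\frac{I(x_j,\mu_j)}{I(x_j,\lambda)},\qquad\sum_{j\in J}w_j\le1.\tag{13}$$

For any rules of the major bandits, and any event $A\subset O_t$ determined by their histories through stage $t$,

$$\mathbb P_\mu(A)\le\prod_{j\in J}\mathbb P_{x^{(j)}}(A)^{w_j}.\tag{14}$$

Geometric means of likelihood ratios are classical [13]; see [14] for their use with two bandit instances. Raising a single population to turn a regret guarantee into a tail bound appears in [3]. The point of the weights (13) is that they remove all the random sample sizes simultaneously, without loss in the exponent.

*Proof:* The likelihood ratio of the major bandits' histories under $v\in\Theta^k$, relative to $\mu$, is

$$Z(v)=\exp\Big(\sum_jT_t(j)\,\ell(\bar\mu_t(j);v_j,\mu_j)\Big).$$

Put $w_0=1-\sum_{j\in J}w_j$. Then

$$Z(x)^{w_0}\prod_{j\in J}Z(x^{(j)})^{w_j}=\exp\Big(\sum_{j\in J}T_t(j)\,\varphi_j(\bar\mu_t(j))\Big),\tag{15}$$

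where

$$\varphi_j(y)=(1-w_j)\,\ell(y;x_j,\mu_j)+w_j\,\ell(y;\lambda,\mu_j).$$

By (2) and (13),

$$\begin{aligned}\varphi_j(\mu_j)&=-(1-w_j)I(\mu_j,x_j)-w_jI(\mu_j,\lambda)<0,\\ \varphi_j(x_j)&=I(x_j,\mu_j)-w_jI(x_j,\lambda)\ge0.\end{aligned}$$

Since $\varphi_j$ is affine, it is nonnegative at and beyond $x_j$. Thus (15) is at least one on $A$. Integrating over $A$ under $\mathbb P_\mu$ and applying Hölder's inequality gives

$$\mathbb P_\mu(A)\le\mathbb P_x(A)^{w_0}\prod_{j\in J}\mathbb P_{x^{(j)}}(A)^{w_j},$$

which implies (14). ∎

**Lemma 6** Under (E.1)–(E.2),

$$\mathbb P_\mu(O_t)\le t^{-M\min\{1,\ \sum_{j\in J}\rho_j(x_j)\}+o(1)}.\tag{16}$$

*Proof:* Let $A=O_t\cap\{T_t(j)\le t/2\text{ for all }j\in J\}$, and fix $j\in J$. On $A$, every major bandit has taken at least $t/2$ samples from populations that are inferior under $x^{(j)}$. Markov's inequality, (3), and the independence of the major bandits give

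$$\mathbb P_{x^{(j)}}(A)\le C\Big(\frac{\log t}t\Big)^M .$$

Choose weights satisfying (13) with sum

$$w(\lambda)=\min\Big\{1,\ \sum_{j\in J}\frac{I(x_j,\mu_j)}{I(x_j,\lambda)}\Big\}.$$

Lemma 5 then yields $\mathbb P_\mu(A)\le t^{-Mw(\lambda)+o(1)}$.

It remains to treat $O_t\cap\{T_t(j)>t/2\}$ for $j\in J$. The affine function $\ell(\cdot\,;x_j,\mu_j)$ is negative at $\mu_j$ and equals $I(x_j,\mu_j)>0$ at $x_j$. On this event, the likelihood ratio for changing only $\mu_j$ to $x_j$ is therefore at least $e^{tI(x_j,\mu_j)/2}$. The ratio has mean one under $\mathbb P_\mu$, so the event has exponentially small probability.

Hence $\mathbb P_\mu(O_t)\le t^{-Mw(\lambda)+o(1)}$. Letting $\lambda\downarrow\mu^*$ proves (16). ∎

**Lemma 7** Under (E.1)–(E.2), if $\mu_j<\mu_i$, then

$$\mathbb P_\mu\big(\bar\mu_t(j)\ge\bar\mu_t(i)\big)\le t^{-M\gamma_{ij}+o(1)}.\tag{17}$$

*Proof:* Let $\varepsilon>0$. As $z\uparrow\mu_i$, the value $\rho_j(z)$ tends to infinity if $\mu_i=\mu^*$. Otherwise $\rho_i(z)\to0$, so $\rho_j(z)$ tends to a limit of at least $\gamma_{ij}$. In both cases there is $z'\in(\mu_j,\mu_i)$ with $\rho_j(z')\ge\gamma_{ij}-\varepsilon$.

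By uniform continuity, choose $\mu_j=z_0<z_1<\dots<z_q=z'$ such that $\rho_i(z_{p+1})\ge\rho_i(z_p)-\varepsilon$ for all $p<q$. According to the position of $\bar\mu_t(j)$, the event in (17) is covered by the events

$$\{\bar\mu_t(j)\ge z_q\},\qquad\{\bar\mu_t(i)\le z_1\},\qquad\{\bar\mu_t(j)\ge z_p,\ \bar\mu_t(i)\le z_{p+1}\}\quad(1\le p<q).$$

Each has the form (12). The corresponding sums in (16) are $\rho_j(z_q)$ and $\rho_j(z_p)+\rho_i(z_{p+1})$ for $0\le p<q$, since $\rho_j(z_0)=0$. All are at least $\gamma_{ij}-\varepsilon$.

As $\gamma_{ij}\le1$, Lemma 6 and a union bound give the bound $t^{-M(\gamma_{ij}-\varepsilon)+o(1)}$. Now let $\varepsilon\downarrow0$. ∎

**Final steps in the proof of Theorem 3**

We claim that $\gamma_{bj}\ge\gamma$ for all $j\in S_n\setminus\{b\}$. If $\mu_b=\mu^*$, both sides equal one. Suppose that $\mu_b<\mu^*$.

For $z\in[\mu_c,\mu_b)$ we have $\rho_j(z)\ge\rho_c(z)$, so $\rho_b(z)+\rho_j(z)\ge\gamma$. For $z<\mu_c$, put $\varrho=\rho_b(\mu_c)\in[\gamma,1)$. By (2), the function

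$$z\mapsto I(z,\mu_b)-\varrho\,I(z,\mu^*)$$

differs from $(1-\varrho)I(z,\mu^*)$ by an affine function, and so it is convex. It vanishes at $\mu_c$ and is negative at $\mu_b$. It is therefore positive for $z<\mu_c$, which gives $\rho_b(z)\ge\varrho\ge\gamma$. This proves the claim.

Let $p_r$ be the probability that the sample means at stage $2^r$ do not rank $b$ first in $S_n$. Lemma 7 and the claim give

$$p_r\le2^{-r(M\gamma-o(1))}.$$

The reports reach bandit $n$ with a fixed delay of less than $N$ stages. Those of stage $2^r$ then govern its actions for $2^r$ stages. Hence

$$R_t^n(\mu)\le C\Big(N+\sum_{r:\,2^r\le t}2^rp_r\Big).\tag{18}$$

This proves (ii) and the upper bound in (i). Since $\gamma>0$ throughout $\mathcal D_0$, it also shows that $\mathcal{RA}$ is consistent. If $M\gamma<1$, then $\mu_b<\mu^*$, and Lemma 1 completes (i).

For (iii), let $q_r$ be the probability that the full ranking at stage $2^r$ is incorrect. Lemma 7 gives $\sum_rq_r<\infty$, because every $\gamma_{ij}$ is positive. A change of ranking requires one of two consecutive rankings to be incorrect. The expected number of reports is thus at most $1+2\sum_rq_r$. Each has $\lceil\log_2k!\rceil$ bits and crosses each edge at most twice. ∎

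**Remark 8** Theorem 4(i) depends on the rule of the major bandit, and a modification with bounded cost removes the obstruction. Take any efficient rule and insert $k$ extra stages after its $2^r$-th step, discarding their rewards. If $r=0$ or the ranking has changed, sample the $k$ populations in ranked order. Otherwise sample the top-ranked population $k$ times.

For $\mu\in\mathcal D_0$ this adds at most $C(1+2\sum_rq_r)<\infty$ to the major bandit's regret. The minor bandits can now read the reports from the actions, and (18) holds with $2^r+k$ in place of $2^r$.

## V. Conclusions

We have determined how well efficient major bandits serve a minor bandit that cannot reach the best population. Each major bandit lowers the regret exponent by the same amount $\gamma$, whichever efficient rule it uses. With one major bandit, finitely many bits in expectation deliver all of this benefit. The sampling patterns of standard rules deliver almost none of it, and neither does consensus with small gain.

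The results concern exponents and distinct means. We have not determined the sub-polynomial factors, which decide whether the regret is bounded when $M\gamma=1$. The exponent of the consensus rule for $a\zeta\ge1/2$ also remains open.

## VI. Appendix

Throughout, the hypotheses of Theorem 4 hold. The major bandit's actions are a function of the table $Y=(Y_{l,i})$ of independent rewards. We write $\bar Y_{l,i}$ for the average of the first $i$ entries of row $l$. The best population is labeled $1$; its position in the cycle of turns plays no role.

### A. Some intermediate results

An unlucky start for the best population can cause an inferior one to be oversampled (see [7]). We show that this can happen in a way that conceals the mean of the inferior population until stage $t$.

Fix $\mu\in\mathcal D_0$, $j\ne1$ and $0\le h<\mu_1-\mu_j$. Let $\mu'$ be $\mu$ with $\mu_j$ increased by $h$. Let $\Phi$ be the map on tables that adds $h$ to every $Y_{j,i}$ and to $Y_{1,1}$, and subtracts $h$ from $Y_{1,2}$.

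**Lemma 9** For large $t$ there are integers $m\le m_2$, both of size $(\log t)^{1+o(1)}$, and an event $E$ with $\mathbb P_\mu(E)\ge(\log t)^{-k-o(1)}$, such that every $Y\in E$ has the following properties.

(i) The tables $Y$ and $\Phi Y$ produce the same actions through stage $t$.

(ii) $m-k\le T_s(j)\le m_2$ for $m\le s\le t$.

(iii) $Y_{1,2}-Y_{1,1}\ge h$, $\ |Y_{j,2}-Y_{j,1}|\le C$, and $Y_{j,1}>U_k(l)$ for all $l\ne j$.

*Proof:* Put

$$\varepsilon=\tfrac15\min_{l\ne1}(\mu_1-\mu_l'),\qquad m=k+\lceil2\varepsilon^{-2}\log t\rceil .$$

Then $\beta(t)/\sqrt i<\varepsilon$ for $i>m-k$. Let $m_1$ be the least integer with $\beta(m_1)\ge\beta(m)+2+3\varepsilon$. Let $m_2=\lceil(m_1+k)/(1-k\delta)\rceil$, taking $\delta=0$ for the index rule. All three integers are $(\log t)^{1+o(1)}$.

Define $E$ by the following conditions.

(a) $|\bar Y_{j,i}-\mu_j|\le\varepsilon$ for all $i\ge1$.

(b) $\mu_j-\varepsilon-\beta(m)-Y_{1,1}\in[1,2]$.

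(c) $Y_{1,1}+Y_{1,2}-2\mu_1\in[0,1]$, and $\sum_{r=3}^i(Y_{1,r}-\mu_1)\ge-\varepsilon i$ for all $i\ge3$.

(d) For $l\notin\{1,j\}$, $\ Y_{l,1}<\min(\mu_j,\mu_l)-\varepsilon-\beta(m_2)$, and $\sum_{r=2}^i(Y_{l,r}-\mu_l)\le\varepsilon i$ for all $i\ge2$.

Condition (a) and the conditions on partial sums do not involve $t$. They have positive probability, by the strong law and the full support of the normal distribution.

The remaining conditions concern $k$ other entries, namely $Y_{1,1}$, $Y_{1,2}$ and the $Y_{l,1}$. Taken in this order, each confines its entry to a unit interval or a half-line at distance $(1+o(1))\sqrt{2\log\log t}$ from its mean. Each has conditional probability $(\log t)^{-1+o(1)}$. This gives the bound on $\mathbb P_\mu(E)$.

On $E$ we have $Y_{1,2}-Y_{1,1}\ge2(\mu_1-Y_{1,1})\ge h$ and $|Y_{j,2}-Y_{j,1}|\le4\varepsilon$. The last inequality of (iii) follows from (a), (b) and (d).

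Put $\theta=\mu_j$ for the table $Y$, and $\theta=\mu_j'$ for the table $\Phi Y$. Both tables satisfy (a) and (b) with $\theta$ in place of $\mu_j$. Both also satisfy

$$\bar Y_{1,i}\ge\mu_1-\varepsilon\quad(i\ge2),\qquad\bar Y_{l,i}\le\mu_1-4\varepsilon\quad(l\ne1,\ i\ge1),\tag{19}$$

$$Y_{l,1}+\beta(m_2)<\theta-\varepsilon\qquad(l\notin\{1,j\}).\tag{20}$$

Let $\tau$ be the stage at which population $1$ is sampled for the second time.

*Before $\tau$.* Suppose that $k\le s\le m_2$ and that no population other than $j$ has been resampled. Then $j$ has the largest sample mean and $T_s(j)=s-k+1\ge s/k$, so it is the leader. By (20), neither rule samples outside $\{1,j\}$ at stage $s+1$.

For a given $s$, the choice between $1$ and $j$ depends only on

$$U_s(1)-\bar\mu_s(j)=Y_{1,1}+\beta(s)-\bar Y_{j,s-k+1}.$$

This quantity is the same for the two tables. It is negative for $s\le m$ and at least $\varepsilon$ for $s\ge m_1$. In the latter range $U_s(j)-\bar\mu_s(j)<\varepsilon$. Hence $\tau$ is the same for both tables, and $m+1<\tau\le m_1+k$.

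*After $\tau$.* For $\tau\le s\le t$, (19) shows that population $1$ has the largest sample mean and that

$$U_s(j)\le\mu_1-3\varepsilon<\bar\mu_s(1).\tag{21}$$

The averages $\bar Y_{1,i}$ for $i\ge2$, and all rows outside $\{1,j\}$, agree in the two tables. Under the index rule, (21) excludes $j$, and (i) and (ii) follow by induction on $s$.

Under the Lai–Robbins rule, population $1$ is sampled at each of its turns. Thus $T_s(1)\ge(s-\tau)/k\ge\delta s$ for $m_2\le s\le t$.

For $\tau\le s\le m_2$, each population outside $\{1,j\}$ still has only one sample. Indeed, while this holds, $\delta m>1$ implies that the leader is $1$ or $j$. The leader's sample mean is then at least $\theta-\varepsilon$, and (20) prevents a further sample.

There are now two cases at stage $s+1$.

- If $T_s(1)<\delta s$, then $s<m_2$ and $j$ is the leader. The rule samples $1$ if it is the turn of $1$, and $j$ otherwise.
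- If $T_s(1)\ge\delta s$, then $1$ is the leader. By (21), $j$ is not sampled, and the decision uses only statistics common to the two tables.

Induction on $s$ proves (i). Population $j$ is not sampled at stages $m_2+1,\dots,t$, which proves (ii). ∎

The next lemma shows that the consensus recursion forgets its first inputs slowly.

**Lemma 10** Let $a\zeta<1/2$, and fix a bandit $n$ and a population $l$. There is $\kappa>0$ with the following properties.

(i) $\mathbb P_\mu\big(\sup_{i\ge1}|e_n^T\hat h_i(l)|>K\big)\le Ce^{-\kappa K^2}$ for all large $K$.

(ii) For all large $i$ and every $D>0$, adding $D$ to $Y_{l,1}$ and subtracting $D$ from $Y_{l,2}$ increases $e_n^T\hat h_i(l)$ by at least $\kappa Di^{-a\zeta}$.

*Proof:* Put $B_{i,r}=\prod_{s=r+1}^i(\mathbf I_N-aH/s)$. Diagonalizing $H$ gives $\|B_{i,r}\|\le C(r/i)^{a\zeta}$ for $1\le r\le i$.

The all-ones vector satisfies $H\mathbf 1=e_1$. Hence (10) gives

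$$\hat h_i(l)-\mu_l\mathbf 1=B_{i,0}\big(\hat h_0(l)-\mu_l\mathbf 1\big)+\sum_{r=1}^i\frac arB_{i,r}\,e_1\,(Y_{l,r}-\mu_l).$$

Thus $e_n^T\hat h_i(l)$ is Gaussian with bounded mean. Its variance is at most

$$C\sum_{r\le i}r^{-2}(r/i)^{2a\zeta}\le Ci^{-2a\zeta}.$$

Summing the Gaussian tail bounds over $i$ proves (i).

For $i\ge2$, the change in (ii) equals $(aD/2)\,e_n^TB_{i,2}(\mathbf I_N-aH)e_1$. By the Perron–Frobenius theorem, $\zeta$ is a simple eigenvalue with a strictly positive unit eigenvector $v$. Its contribution to the change is

$$\frac{aD}2\,(1-a\zeta)\,v_1v_n\prod_{s=3}^i\Big(1-\frac{a\zeta}s\Big),$$

which is asymptotic to a positive multiple of $Di^{-a\zeta}$. The other eigenvalues contribute $D\cdot o(i^{-a\zeta})$. ∎

In particular, the $\sqrt i$ convergence rate stated in Lemma 6 of [1] does not hold in this range of gains.

### B. Proof of Theorem 4

*Assertion (i).* The coordinate $j$ in which $\mu$ and $\mu'$ differ belongs to $S_n$, so $j\ne1$. By symmetry we may assume $h=\mu_j'-\mu_j>0$. Take $E$ from Lemma 9.

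For any event $A\subset E$, translating the Gaussian densities and using Lemma 9(iii) gives

$$\mathbb P_{\mu'}(\Phi A)=\mathbb E_\mu\big[e^{h(Y_{1,2}-Y_{1,1})-h^2};A\big]\ge\mathbb P_\mu(A).\tag{22}$$

Let $\psi$ be the sequence of the major bandit's first $t$ actions. Apply (22) to $A=E\cap\{\psi=u\}$. By Lemma 9(i), $\Phi A\subset\{\psi=u\}$. Summing over all sequences $u$, we obtain

$$\sum_u\min\big\{\mathbb P_\mu(\psi=u),\ \mathbb P_{\mu'}(\psi=u)\big\}\ge\mathbb P_\mu(E).$$

Let $b$ be the best population of $S_n$ under $\mu$, and let $\psi^n_s$ be the action of bandit $n$ at stage $s\le t$. The conditional law of $\psi^n_s$ given $\psi$ does not depend on the means. Therefore

$$\mathbb P_\mu(\psi^n_s\ne b)+\mathbb P_{\mu'}(\psi^n_s=b)\ge\mathbb P_\mu(E)\ge(\log t)^{-k-o(1)}.$$

Each event on the left costs at least a fixed positive amount under the corresponding parameter vector. Summing over $s\le t$ proves (11).

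*Assertion (ii).* Apply Lemma 9 with $j=c$ and $h=0$, and put $K=\log\log t$. Let $E'$ be the part of $E$ on which

$$|e_n^T\hat h_i(l)|\le K\qquad\text{for all } i\ge1 \text{ and } l\in\{b,c\}.$$

By Lemma 10(i), the probability removed is smaller than every negative power of $\log t$. Hence $\mathbb P_\mu(E')\ge(\log t)^{-k-o(1)}$.

Take $\kappa$ from Lemma 10 with $l=c$, and put

$$D=3Km_2^{a\zeta}/\kappa=(\log t)^{a\zeta+o(1)}.$$

Let $\Psi$ add $D$ to $Y_{c,1}$ and subtract $D$ from $Y_{c,2}$. Since $2a\zeta<1$, we have $D^2=o(\log t)$. By Lemma 9(iii),

$$\mathbb P_\mu(\Psi E')=\mathbb E_\mu\big[e^{D(Y_{c,2}-Y_{c,1})-D^2};E'\big]\ge e^{-CD-D^2}\,\mathbb P_\mu(E')=t^{-o(1)}.$$

For $Y\in E'$, Lemma 9(iii) shows that both $Y$ and $\Psi Y$ cause $c$ to be sampled at stage $k+1$. From then on their sample means coincide, so they produce the same actions.

Lemma 9(ii) and Lemma 10(ii) now show that on $\Psi E'$, for large $t$ and $m\le s\le t$,

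$$\hat\mu^n_s(c)\ge-K+\kappa Dm_2^{-a\zeta}=2K>\hat\mu^n_s(b).$$

Bandit $n$ therefore avoids $b$ at stages $m+1,\dots,t$. It follows that

$$R^n_t(\mu)\ge(\mu_b-\mu_c)(t-m)\,\mathbb P_\mu(\Psi E')=t^{1-o(1)}.$$

The matching bound $R^n_t(\mu)\le Ct$ is trivial. ∎
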